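\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\title{A Feasible Price-Sweep Method for Near-Optimal Exact Local Minimization of Separable Piecewise Quadratic Problems with One Coupling Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of a sum of continuous, nonconvex, piecewise quadratic functions of one variable each, subject to bounds and one linear coupling constraint. The main example is economic power dispatch with costs that have many wells. We design a feasible method that sweeps a price through finitely many levels. For rational data and any $\gamma>0$, it returns an exact local minimizer whose value is within $\gamma$ of the global minimum. The running time is polynomial in the input length and in $GR/\gamma$, where $G$ bounds the marginal costs and $R$ is the total length of the variable ranges. No nondegeneracy, second-order condition or error bound is assumed. The main tool is a merit function that ranks the intervals of high marginal cost by their heights. With it, approximate dynamic programming suffices to ensure that the price, once it has risen from a level, never returns there. For smooth costs with Lipschitz derivatives and a given partition into convex and concave parts, we obtain an $\epsilon$-KKT point with the same guarantee on the value, at a cost polynomial in the number of parts, $GR/\gamma$ and $\log(1/\epsilon)$. This covers single-period dispatch with a smooth valve-point term.
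\end{abstract}

\section{Introduction}

We study the resource allocation problem
\begin{equation}\label{P}
\min\ F(x):=\sum_{i=1}^N f_i(x_i)\qquad{\rm s.t.}\quad \sum_{i=1}^N x_i=b,\quad l_i\leqslant x_i\leqslant u_i,\ \ i=1,\dots,N .
\end{equation}
We assume that it is feasible, that $N\geqslant2$, and that $l_i<u_i$ are finite. Until Section 5, each $f_i$ is continuous and piecewise quadratic, its pieces are listed explicitly, and all data are rational. Pieces may be convex, concave or linear, and kinks of either kind are allowed. Any single linear equality or inequality constraint reduces to this form by rescaling and adding a slack variable. We write $F^*$ for the optimal value, $R=\sum_i(u_i-l_i)$, and $G>0$ for a bound on all $|f_i'|$.

In economic dispatch, $x_i$ is the output of a generator and $b$ is the load. One wants a dispatch that costs little more than $F^*$, and that no small redistribution can improve. The question is whether both properties can be obtained efficiently at the same point.

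\subsection{SQO and other local methods}

Jian, Chen, Tang and Yin \cite{JCTY} propose a partially feasible distributed sequential quadratic optimization (SQO) method for linearly coupled nonconvex problems, and test it on dispatch with valve-point costs. Under their assumptions, accumulation points are KKT points, and a step-based residual falls below $\epsilon$ within $O(\epsilon^{-2})$ iterations. Their superlinear rate is local. It requires, among other things, a strong second-order condition and the absence of equality constraints. The value of the limit is not compared with $F^*$.

The gap between the global and the local rate has a reason. For general quadratic programs, Ye \cite{Ye} computes approximate KKT points in time polynomial in the inverse accuracy. Computing them to exponentially small error is CLS-complete \cite{FGHS}, and finding a local minimizer is NP-hard \cite{AZ}. A fast global guarantee must therefore use the structure of (\ref{P}).

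\subsection{Polynomial-time methods}

For convex costs, (\ref{P}) is solvable to high accuracy in polynomial time \cite{Ho}. Mor\'e and Vavasis \cite{MV} find a local minimizer in polynomial time for strictly concave costs, and Vavasis \cite{V1} does so when each $f_i$ is a single quadratic of either sign. These are the closest earlier results. In them, each cost is convex or concave on its whole interval.

Global minimization of (\ref{P}) is NP-hard. Near-optimal points can be found by knapsack-type dynamic programming \cite{IK,V2}, and duality gives bounds of Shapley--Folkman type \cite{AE}. Such points need not be stationary. Nor does an approximation scheme by itself make stationarity easy. Quadratic programs with two negative eigenvalues have an approximation scheme \cite{V2}, yet their KKT problem is CLS-complete \cite{CL}.

\subsection{Contributions}

\begin{theorem}\label{main}
There is a deterministic algorithm that, given a rational piecewise quadratic instance of (\ref{P}) and a rational $\gamma>0$, returns a rational point $x$ such that
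\[
x\ \text{is a local minimizer of (\ref{P})}\qquad\text{and}\qquad F(x)\leqslant F^*+\gamma .
\]
Its running time is polynomial in the input length and in $GR/\gamma$.
\end{theorem}

$\bullet$ The theorem allows any number of wells in each cost, and includes degenerate instances. We know of no earlier polynomial bound for obtaining both properties with such costs.

$\bullet$ The dependence on $GR/\gamma$ cannot be made polylogarithmic unless P${}={}$NP. Take $l_i=0$, integers $u_i$ and $b$, and $f_i(t)=t(u_i-t)$. Then $F^*=0$ if some subset of the $u_i$ sums to $b$, and $F^*\geqslant1$ otherwise.

$\bullet$ For smooth costs with Lipschitz derivatives and a given partition into convex and concave parts, we obtain a $\gamma$-optimal $\epsilon$-KKT point with polylogarithmic dependence on $1/\epsilon$ (Theorem \ref{smooth}). This applies to the single-period case of the smooth valve-point model in \cite{JCTY}.

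The proof uses rounded dynamic programming \cite{IK} and an algorithmic form of Ekeland's principle \cite{Ek}. The slowly increasing constants in the latter are borrowed from gradient flow trapping \cite{BM,HZ}. The nested restrictions were suggested by return-point memory in hysteresis \cite{Se}. The new ingredient is the merit function (\ref{merit}), together with the no-return property that it gives.

Section 2 describes the method. Section 3 proves finite termination at a local minimizer, and Section 4 bounds the running time. Section 5 treats smooth costs and economic dispatch.

{\bf Notations}: The indices $i$ are called blocks. A \emph{box} is a product $B=\prod_i[y_i,z_i]\subseteq\prod_i[l_i,u_i]$ whose ends are breakpoints, and $(P_B)$ is problem (\ref{P}) restricted to $B$. The left and right derivatives of $f_i$ on $[y_i,z_i]$ are $g_i^-$ and $g_i^+$, with $g_i^-(y_i)=-\infty$ and $g_i^+(z_i)=+\infty$. We omit the argument when it is the current coordinate. The \emph{left} and \emph{right pieces} of a block are those immediately beside its coordinate inside the box; they are absent at the respective ends. A vector $v$ is a \emph{descent direction} at $x$ if $x+\alpha v$ is feasible for $(P_B)$ and $F(x+\alpha v)<F(x)$ for all small $\alpha>0$.

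\section{Algorithm design}

The method keeps a trial price. All blocks but one sit where their marginal cost meets this price, and the remaining block balances the load. If its marginal cost is too high, the price is raised. The difficulty is that a nonconvex block may then jump and drive the price down again. We prevent this by making, in advance, every sufficiently cheap exchange that could cause a return.

\subsection{Levels, states and the merit function}

We may assume $\gamma\leqslant GR$. Put $\delta=\gamma/(8GN^3)$ and insert breakpoints so that all pieces have length at most $\delta$. Let
\[
p_1<p_2<\dots<p_K
\]
be the finite one-sided derivatives of all the costs at all their breakpoints. We call them \emph{levels}. Next, cut each nonlinear piece wherever its derivative equals a level. Each of the resulting $M$ pieces is either linear, with a level as its slope, or has a derivative that runs between two consecutive levels. The numbers $K$ and $M$, and the length of the new data, are polynomial in the input length and $GR/\gamma$.

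At level $k$, a piece is \emph{low}, \emph{flat} or \emph{high} if the derivative in its interior is below, equal to or above $p_k$. The three classes are ordered as listed. A \emph{$k$-node} is a breakpoint with
\[
\min\{g_i^-,g_i^+\}\leqslant p_k\leqslant\max\{g_i^-,g_i^+\}.
\]
Every interval $[y_i,z_i]$ contains a $k$-node, and the class of the pieces changes only at $k$-nodes. A \emph{$k$-state} is a feasible point of $(P_B)$ for which there is a block $j$ such that all other coordinates are $k$-nodes. Any such $j$ is called \emph{balancing}.

We now rank the pieces. Let $s(e)$ be the largest value of the derivative on the piece $e$. If $e$ is nonlinear, this value is attained at one end, called its \emph{tip}. Let $w(e)$ be the total length of the one or two nonlinear pieces of that block that have this tip and this value $s(e)$. Order all pieces by increasing $s(e)$. Among pieces with equal $s(e)$:
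\begin{itemize}
\item nonlinear pieces precede linear ones;
\item nonlinear pieces are ordered by increasing $w(e)$;
\item for equal $w(e)$, convex pieces precede concave ones.
\end{itemize}
Break the remaining ties arbitrarily, and assign the ranks $2,3,\dots,M+1$ in this order.

A \emph{$k$-hill} is a maximal union of consecutive high pieces of $[l_i,u_i]$ with no $k$-node in its interior. Its rank is the largest rank of its pieces. Hills always refer to the original box. Let $\eta_{ik}$ equal $0$ on low pieces, $1$ on flat pieces, and the rank of the hill on each $k$-hill. Define
\begin{equation}\label{merit}
\Psi_k(x)=\sum_i\int_{l_i}^{x_i}\eta_{ik}(t)\,dt,\qquad
\Phi_k=F+\theta\sum_{\mu=k}^{K}\Psi_\mu,\qquad
\theta=\frac{\gamma}{4K^2(M+1)R}.
\end{equation}
A $k$-state $x$ is \emph{stable} if
\begin{equation}\label{stable}
\Phi_k(x')\geqslant\Phi_k(x)-\frac\theta4\|x'-x\|_1\qquad\text{for every $k$-state }x'.
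\end{equation}
Section 4 shows how to compute stable states.

\begin{lemma}\label{transfer}
Let $x$ be a stable $k$-state, and let $i\neq h$ be blocks, one of which is balancing. If the left piece of $i$ and the right piece of $h$ both exist, the class of the former does not exceed that of the latter.
\end{lemma}

{\bf Proof}\ \ Otherwise, decrease $x_i$ and increase $x_h$ by the same amount $\alpha>0$, until one of them first meets a $k$-node. The result is a $k$-state at distance $2\alpha$. Along the way $F$ decreases, and $\Psi_k$ decreases by at least $\alpha$. For $\mu>k$, block $h$ moves through pieces that are low at level $\mu$, so $\Psi_\mu$ does not increase. Hence $\Phi_k$ falls by at least $\theta\alpha$, contradicting (\ref{stable}). \hfill$\Box$

\medskip
A $k$-state is \emph{rising} if there are a balancing block $j$ with a high left piece and a descent direction whose only negative component is $v_j$. It is \emph{falling} if there are a balancing block $j$ with a low right piece and a descent direction whose only positive component is $v_j$.

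\begin{lemma}\label{classify}
A stable state that is neither rising nor falling is a local minimizer of $(P_B)$.
\end{lemma}

{\bf Proof}\ \ Suppose that the stable $k$-state $x$ is not a local minimizer. Near $x$, the problem is a quadratic program on each orthant. The second-order characterization of local minima of quadratic programs \cite{Co} then gives a descent direction $v$. Since $\sum_iv_i=0$, this direction also decreases $\sum_i(f_i(x_i)-p_kx_i)$. So it moves some block left along a high piece, or right along a low piece. We use only Lemma \ref{transfer}, whose statement is symmetric under $x\mapsto-x$.

If some $x_j$ is not a node, then $j$ is balancing. It is not inside a flat piece, because Lemma \ref{transfer} would then exclude both kinds of move. By symmetry, assume $g_j^\pm>p_k$. If all coordinates are nodes, assume by symmetry that $v$ moves a block left along a high piece. Among the blocks with $v_i<0$, choose $j$ with the largest $g_j^-$ and, subject to that, the least second derivative on its left piece.

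In both cases $j$ is balancing and has a high left piece. By Lemma \ref{transfer}, every other right piece is high or absent. There are three possibilities.

If $g_j^-=p_k$, then $j$ was chosen by the second rule and its left piece is concave. Reassign all negative components of $v$ to block $j$. Either the first-order term decreases, or it is unchanged and the second-order term does not increase. So the direction remains one of descent.

If $g_j^->p_k$ and some other block has $g_i^+=p_k$, a transfer from $j$ to $i$ is a descent direction.

Otherwise $g_i^-\leqslant p_k<g_i^+$ for all $i\neq j$, and every block with $v_i>0$ has $g_i^+>p_k$. Delete any negative components of $v$ outside block $j$, and scale down the positive ones accordingly. This either changes nothing or strictly lowers the first-order term.

In each case $x$ is rising. \hfill$\Box$

\subsection{Search direction and line search}

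Let $x$ be a stable rising $k$-state, with $j$ as in the definition. By Lemma \ref{transfer}, each $i\neq j$ is of one of two kinds:
\begin{itemize}
\item[(a)] $g_i^+=p_k$, and the right piece is convex; let $d_i$ be its length;
\item[(b)] $g_i^-\leqslant p_k$ and $g_i^+\geqslant p_{k+1}$; let $d_i=0$.
\end{itemize}
Put $d_j=-\sum_{i\neq j}d_i$, $\Delta=p_{k+1}-p_k$ and $p(\alpha)=p_k+\alpha\Delta$. If $d=0$, let $\bar\alpha=1$. Otherwise, let $\bar\alpha$ be the least $\alpha\in(0,1)$ with
\[
D(\alpha):=g_j^-(x_j+\alpha d_j)-p(\alpha)\leqslant0,
\]
or $\bar\alpha=1$ if there is none. The move to $x+\bar\alpha d$ is the \emph{upward slide}. The \emph{downward slide} from a stable falling state, toward level $k-1$, is its mirror image.

\begin{lemma}\label{slide}
The upward slide is well defined and has the following properties.

{\bf(i)} If $\bar\alpha<1$, its end is a local minimizer of $(P_B)$ with $g_i^-\leqslant p(\bar\alpha)\leqslant g_i^+$ for all $i$.

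{\bf(ii)} If $\bar\alpha=1$, its end is a $(k+1)$-state with $\max\{g_j^-,g_j^+\}\geqslant p_{k+1}$.

The mirror statements hold for downward slides. A slide in either direction between levels $k$ and $k+1$ strictly decreases both $F$ and $\Phi_{k+1}$, unless $d=0$.
\end{lemma}

{\bf Proof}\ \ If $d=0$, the descent direction in the definition of a rising state forces $g_j^-\geqslant p_{k+1}$, and (ii) follows.

Let $d\neq0$. A block of kind (a) has second derivative $\Delta/d_i$. Summing over these blocks, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\sum_i\frac{\Delta}{d_i}v_i^2\geqslant\frac{\Delta}{|d_j|}\Big(\sum_iv_i\Big)^2 .
\end{equation}
While block $j$ is on a piece with second derivative $q$, the slope of $D$ is $-q|d_j|-\Delta$. We have $D(0)\geqslant0$. If $D(0)=0$, the descent direction increases only blocks of kind (a), and its second-order term is negative. Then (\ref{CS}) gives $q|d_j|+\Delta<0$. In either case $D>0$ for small $\alpha>0$. Since $D$ is right-continuous and equals $-\infty$ when $x_j$ reaches $y_j$, the slide is well defined and feasible.

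Suppose $\bar\alpha<1$, and put $\lambda=p(\bar\alpha)$, which is not a level. Each block $i\neq j$ is at a strict local minimizer of $f_i(t)-\lambda t$, and $g_j^-\leqslant\lambda\leqslant g_j^+$. If $x_j$ is a breakpoint, both inequalities are strict, and (i) follows. Otherwise $D$ has negative slope at $\bar\alpha$, so $q|d_j|+\Delta>0$. By (\ref{CS}), the second-order sufficient condition holds, and (i) follows again. Statement (ii) follows by letting $\alpha\uparrow1$.

Along the slide, the right derivative of $F$ is $-D(\alpha)|d_j|<0$. In a slide of either direction between levels $k$ and $k+1$, coordinates increase only on pieces that are low at level $k+1$. Hence no $\Psi_\mu$ with $\mu\geqslant k+1$ increases. \hfill$\Box$

\subsection{Updating the box}

The method keeps a rank threshold $\pi$, initially $+\infty$. When $\pi$ is finite, $s$ denotes the value $s(e)$ of the piece of rank $\pi$. Let $x$ be a stable rising $k$-state, and let $H$ be the $k$-hill that contains the left piece of $j$. The \emph{update at $x$} is as follows.
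\begin{itemize}
\item Set $y_i=x_i$ for $i\neq j$. Let $y_j$ be the nearest $k$-node strictly left of $x_j$.
\item Replace $\pi$ by $\min\{\pi,{\rm rank}\,H\}$.
\item For each $i$, let $e_i$ be the first piece of $[y_i,u_i]$ with rank above $\pi$. Call it \emph{exceptional} if it is convex and $s(e_i)=s$. Let $z_i$ be the right end of $e_i$ if it is exceptional, and its left end otherwise. If there is no such piece, let $z_i=u_i$.
\end{itemize}

\begin{algorithm}[h]
\caption{(Feasible price-sweep method)}
\begin{enumerate}
\setlength{\itemindent}{1.5em}
\item[\bf Step 0] {\bf(Initialize)} Let $B=\prod_i[l_i,u_i]$ and $\pi=+\infty$. Find a level $k$ and a $k$-state $x$ with $F(x)\leqslant F^*+\gamma/2$.
\item[\bf Step 1] {\bf(Stabilize)} Replace $x$ by a stable $k$-state that is either $x$ itself or has smaller $\Phi_k$.
\item[\bf Step 2] {\bf(Test)} If $x$ is neither rising nor falling, return $x$.
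\item[\bf Step 3] {\bf(Slide)} Compute the upward slide if $x$ is rising, and the downward slide otherwise. If $\bar\alpha<1$, return $x+\bar\alpha d$.
\item[\bf Step 4] {\bf(Update)} For an upward slide, perform the update at $x$ and set $k:=k+1$. For a downward slide, set $k:=k-1$. Set $x:=x+d$ and go to Step 1.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{box}
After an update at level $k$:

{\bf(i)} The new box lies in the old one and contains $x$ and $x+d$. The latter is a $(k+1)$-state of the new box.

{\bf(ii)} $s>p_k$, and the derivative is at most $s$ on every piece of the new box.

{\bf(iii)} Either $y_i=l_i$, or the original function $f_i$ has a one-sided derivative at most $p_k$ at $y_i$.

{\bf(iv)} If $z_i$ is the left end of $e_i$, the derivative on $e_i$ starts at a value of at least $s$.
\end{lemma}

{\bf Proof}\ \ We use induction on the updates. Their levels increase, as will follow from Lemma \ref{noreturn} applied to the preceding update.

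The left piece of $j$ is high and lies both in $H$ and in the old box. This gives $s>p_k$. The rest of (ii), and (iv), follow from the ranking and from the fact that the derivative on a piece has no level strictly inside its range. Statement (iii) holds because the new $y_i$ is a $k$-node of the old box.

The right end of an old exceptional piece is not a $k$-node of the old box. So the new $y_i$ is not to the right of the left end of the old $e_i$. The new $e_i$ is therefore the same piece or an earlier one. If it is the same and is exceptional now, it was exceptional before. Thus the boxes are nested.

If $\pi$ is unchanged, so is $z_j$; otherwise $z_j$ is at least the right end of $H$. Hence $x$ is in the new box. Block $j$ meets no $k$-node for $0<\alpha<1$, so $x_j+d_j\geqslant y_j$. The convex pieces of kind (a) have $s(e)=p_{k+1}\leqslant s$, so they are not cut off. Finally, at $x+d$ every $i\neq j$ has $g_i^-=p_{k+1}$, or $g_i^-\leqslant p_k$ and $g_i^+\geqslant p_{k+1}$. \hfill$\Box$

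\section{Finite termination at a local minimizer}

We first show that the artificial bounds create no false local minimizers of the kind that the algorithm can return.

\begin{lemma}\label{bounds}
Suppose that the latest update was at level $k$, and let $\bar x$ be a local minimizer of $(P_B)$.

{\bf(i)} It remains a local minimizer when every $z_i$ is replaced by $u_i$.

{\bf(ii)} If also $g_i^+>p_k$ for all $i$, it is a local minimizer of (\ref{P}).
\end{lemma}

{\bf Proof}\ \ (i) Let $j$, $H$ and $x^*$ be the block, hill and state of the update that gave $\pi$ its current value. By the balance equation, every feasible $x\geqslant y$ has $x_j\in H$ and $x_j\leqslant x_j^*$. The inequality is strict if some other block is above its lower bound. Since $z_j$ is at least the right end of $H$, this upper bound is redundant.

Consider $i\neq j$ with $\bar x_i=z_i<u_i$. Call $i$ \emph{critical} unless $f_i'\geqslant s$ on the piece just beyond $z_i$. If $i$ is critical, then $e_i$ is nonlinear, has its tip at $z_i$, and has $s(e_i)=s$. Its rank exceeds $\pi$, so the box contains no linear piece of slope $s$. Hence every block $h$ with $g_h^-=s$ has a convex left piece. Let $a_h$ be the length of that piece, put $a_h=0$ for the other blocks, and let $S=\sum_ha_h$. Let $c_i$ be the length of the concave piece that starts at $z_i$ with derivative $s$, or $0$ if there is none. By Lemma \ref{box} (iii), no part of this tip is cut off by $y_i$, so $w(e_i)=a_i+c_i$. We claim that
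\begin{equation}\label{tip}
c_i>0\qquad\text{and}\qquad c_i\geqslant S-a_i .
\end{equation}

Suppose first that $a_h=0$ for all $h\neq j$. Then $c_i=w(e_i)>0$. If $a_j>0$, the left piece of $j$ lies in $H$ and ranks below $e_i$, so $S=a_j\leqslant w(e_i)$.

Suppose next that $a_h>0$ for some $h\neq j$. Then $\bar x_j<x_j^*$, so the right piece $e$ of $j$ lies in $H$. Local minimality gives $g_j^+\geqslant s$. Thus $e$ is concave, with its tip at $\bar x_j$; let $c_j$ be its length. Decrease each $x_h$, $h\neq j$, by $\alpha a_h$, and increase $x_j$ by $\alpha(S-a_j)$. If $\Delta$ is the gap between $s$ and the preceding level, $F$ changes by
\[
\frac{\Delta\alpha^2}{2}\Big((S-a_j)-\frac{(S-a_j)^2}{c_j}\Big).
\]
This must be nonnegative. Therefore
\[
S\leqslant a_j+c_j\leqslant w(e)\leqslant w(e_i)=a_i+c_i .
\]
If $c_i=0$, then $e_i$ is convex and ranks above the concave piece $e$. This forces $w(e)<w(e_i)$, so $S<a_i$, which is impossible. This proves (\ref{tip}).

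Now take a feasible $x\geqslant y$ near $\bar x$, with $x_i=z_i+m$ for some $m>0$. Move $x_i$ back to $z_i$. Distribute the amount $m$, in shares $m_h$, among blocks with $x_h<\bar x_h$, without passing $\bar x_h$. We show that $F$ does not increase.

If $i$ is not critical, the saving is at least $sm$ and the added cost is at most $sm$. If $i$ is critical, the saving is $sm-\Delta m^2/(2c_i)$. The cost added to block $h$ is at most $sm_h-\Delta m_h^2/(2a_h)$ when $a_h>0$. Otherwise it is at most $(s-c)m_h$, for a constant $c>0$. By (\ref{tip}) and the Cauchy--Schwarz inequality, the total added cost is at most the saving when $m$ is small.

Repeating this for each block above its bound gives a point of $B$ near $\bar x$. Hence $F(x)\geqslant F(\bar x)$.

(ii) At an active bound $z_i<u_i$, the original right derivative is at least $s>p_k$. This follows from (\ref{tip}) for critical blocks, from the definition for the other $i\neq j$, and from Lemma \ref{box} (iv) for $j$. So all original right derivatives at $\bar x$ exceed $p_k$. By Lemma \ref{box} (iii), each block with $\bar x_i=y_i>l_i$ then has an original left derivative at most $p_k$. Given a nearby feasible point with coordinates below $y$, move these back to $y$, and take the required amount from blocks that are above $\bar x$. This lowers $F$, and (i) applies. \hfill$\Box$

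\medskip
The next lemma is the reason for the form of the merit function.

\begin{lemma}\label{noreturn}
Suppose that the box is updated at a $k$-state $x$. Let $\hat x$ be the stable $(k+1)$-state computed next.

{\bf(i)} If $\hat x$ is a local minimizer of $(P_B)$, then $g_i^+>p_k$ at $\hat x$ for all $i$.

{\bf(ii)} A downward slide from $\hat x$ has $\bar\alpha<1$.
\end{lemma}

{\bf Proof}\ \ Let $j$ and $H$ belong to this update. Call a $k$-state $x'$ of the new box a \emph{return} if $\min\{g_i^-,g_i^+\}\leqslant p_k$ at $x'$ for all $i$. We claim that every return satisfies
\begin{equation}\label{ret}
\Phi_{k+1}(x')\geqslant\Phi_{k+1}(x)+\frac\theta4\|x'-x\|_1 .
\end{equation}

No coordinate of $x'$ is the right end of an exceptional piece, since there $g_i^-=s>p_k$ and $g_i^+=+\infty$. Also, $x'$ is a $k$-state of the old box. Indeed, the new lower bounds are old $k$-nodes. A coordinate at a new upper bound $z_i>y_i$ has left derivative at most $p_k$, so it is an old $k$-node by Lemma \ref{box} (iv).

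Let $r=x_j-x_j'$. The other blocks move right by a total of $r$, so $\|x'-x\|_1=2r$. Block $j$ moves within $H$. For $i\neq j$, neither $x_i$ nor $x_i'$ is interior to a $k$-hill. So every hill that block $i$ enters is crossed completely, and all its pieces have rank at most $\pi\leqslant{\rm rank}\,H$. Distinct hills have distinct ranks. Hence $\eta_{ik}\leqslant{\rm rank}\,H-1$ between $x_i$ and $x_i'$, and
\[
\Psi_k(x')\leqslant\Psi_k(x)-r .
\]
Since $\Phi_{k+1}=\Phi_k-\theta\Psi_k$, the stability of $x$ now gives (\ref{ret}).

Next, $x$ is not a local minimizer in the new box. Its descent direction respects the new lower bounds, so local minimality would contradict Lemma \ref{bounds} (i).

(i) Suppose $g_h^+\leqslant p_k$ at $\hat x$. Local minimality gives $g_i^-\leqslant p_k$ for all $i\neq h$. Every coordinate that is a $(k+1)$-node is then also a $k$-node, so $\hat x$ is a return. By Lemma \ref{slide} and Step 1, $\Phi_{k+1}(\hat x)\leqslant\Phi_{k+1}(x)$. Thus $\hat x=x$ by (\ref{ret}), a contradiction.

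(ii) Otherwise, the end of the downward slide is a return by Lemma \ref{slide}. Each of the two slides and the stabilization strictly decreases $\Phi_{k+1}$ if it moves the point. By (\ref{ret}), none of them does. Since the upward slide has $d=0$, we have $g_j^-\geqslant p_{k+1}$ at $x$. Since the downward slide has $d=0$, the descent direction of the falling state decreases only blocks with $g_i^-\leqslant p_k$. But in the new box only block $j$ can decrease at $x$. This is a contradiction. \hfill$\Box$

\begin{theorem}\label{finite}
Algorithm 1 stops after at most $2K$ iterations. It returns a local minimizer $x$ of (\ref{P}) with $F(x)\leqslant F^*+\gamma$.
\end{theorem}

{\bf Proof}\ \ No $1$-state is falling and no $K$-state is rising. By Lemma \ref{noreturn} (ii), the level never decreases after it has increased. This bounds the number of iterations.

By Lemmas \ref{classify} and \ref{slide}, the output is a local minimizer in the current box. If there was no update, this is the original box. Otherwise, let the last update be at level $k$, so that the algorithm stops in the iteration at level $k+1$. Then $g_i^+>p_k$ for all $i$, by Lemma \ref{noreturn} (i) or Lemma \ref{slide} (i). Hence Lemma \ref{bounds} (ii) applies.

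Slides do not increase $F$. Since $0\leqslant\Psi_\mu\leqslant(M+1)R$, each stabilization increases $F$ by at most $\theta K(M+1)R=\gamma/(4K)$. The total increase is at most $\gamma/2$. \hfill$\Box$

\section{Computational complexity}

It remains to implement Steps 0 and 1. In this section, Lipschitz constants refer to the $\ell_1$ norm, and ``polynomial'' means polynomial in the input length, $GR/\gamma$ and any further quantity named.

\begin{lemma}\label{DP}
Let $Q=\sum_iQ_i(x_i)$ be rational, piecewise quadratic and $L$-Lipschitz on $B$. Let $\bar x\in B$ and $\rho\geqslant\nu>0$. In time polynomial in $\rho/\nu$ and the length of these data, one can compute a list of $k$-states with the following property. If $x'$ is a $k$-state with $\|x'-\bar x\|_\infty\leqslant\rho$, and has a balancing block $j$ with $z_j-y_j\geqslant N\nu$, then some $x''$ in the list satisfies $Q(x'')\leqslant Q(x')+2NL\nu$.
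\end{lemma}

{\bf Proof}\ \ Try each $j$. For $i\neq j$, give each $k$-node $t$ within $\rho$ of $\bar x_i$ the label
\[
\Big(\Big\lfloor\frac{t-\bar x_i}{\nu}\Big\rfloor,\ \Big\lfloor\frac{Q_i(t)-Q_i(\bar x_i)}{L\nu}\Big\rfloor\Big).
\]
Sums of labels take $O((N\rho/\nu)^2)$ values. Process the blocks in turn. For each attainable label sum, keep two choices of nodes: one with the least and one with the greatest exact sum of coordinates. At the end, complete each stored choice by the balance equation, and list it if $x_j\in[y_j,z_j]$.

Consider the two choices stored for the label sum of $x'$. Their values of $x_j$ enclose $x_j'$ and differ by less than $N\nu$. So at least one is feasible. Relative to $x'$, it adds at most $NL\nu$ to the cost of the blocks $i\neq j$, and at most $NL\nu$ to that of $j$. \hfill$\Box$

\begin{lemma}\label{stabilize}
Step 1 can be carried out in polynomial time.
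\end{lemma}

{\bf Proof}\ \ Let $1/\omega$ be a common denominator of $b$ and all breakpoints. It has polynomial length, and all states lie in $\omega\mathbb Z^N$. Put $L=G+\theta K(M+1)+\theta$ and $\epsilon_t=2^{-t}LR$. Let $T\geqslant1$ be the least integer with $\epsilon_T\leqslant\theta\omega/8$, and put $\kappa_t=\theta t/(8T)$. Starting with the given state $x^0$, we construct $k$-states $x^t$ such that
\begin{equation}\label{inv}
\Phi_k(x')+\kappa_t\|x'-x^t\|_1\geqslant\Phi_k(x^t)-\epsilon_t\qquad\text{for all $k$-states }x' .
\end{equation}
This holds for $t=0$. Given $x^t$, let
\[
Q(x)=\Phi_k(x)+\kappa_{t+1}\|x-x^t\|_1,
\]
and let $x^*$ minimize $Q$ over the finite set of $k$-states. From $Q(x^*)\leqslant Q(x^t)$ and (\ref{inv}), we get $\|x^*-x^t\|_1\leqslant8T\epsilon_t/\theta$. Apply Lemma \ref{DP} with
\[
\bar x=x^t,\qquad\nu=\frac{\epsilon_t}{8N^2L},\qquad\rho=\frac{8T\epsilon_t}{\theta}+N\nu .
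\]
The ratio $\rho/\nu=O(N^2LT/\theta)$ is polynomial and independent of $t$. Let $x^{t+1}$ minimize $Q$ among $x^t$ and the listed states. We claim that $Q(x^{t+1})\leqslant Q(x^*)+\epsilon_{t+1}$.

If $\|x^*-x^t\|_1\leqslant2N^2\nu$, then $x^t$ already has this property. Otherwise, because both points have coordinate sum $b$, some component of $x^*-x^t$ exceeds $N\nu$ and some component is below $-N\nu$. Suppose that the balancing block of $x^*$ has an interval shorter than $N\nu$. Move it to a $k$-node of that interval. Restore the balance by moving one of those two components toward $x^t$. This raises $Q$ by at most $2NL\nu$, and the new balancing block has an interval longer than $N\nu$. Whether or not this repair is needed, Lemma \ref{DP} gives a total error of at most $4NL\nu\leqslant\epsilon_{t+1}$.

By the claim and the triangle inequality, every $k$-state $x'$ satisfies
\[
\Phi_k(x')+\kappa_{t+1}\|x'-x^{t+1}\|_1\geqslant Q(x')-\kappa_{t+1}\|x^{t+1}-x^t\|_1\geqslant\Phi_k(x^{t+1})-\epsilon_{t+1}.
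\]
This is (\ref{inv}) for $t+1$. Distinct states are at distance at least $\omega$, so (\ref{inv}) for $t=T$ implies (\ref{stable}). Finally, $Q(x^{t+1})\leqslant Q(x^t)$ shows that $\Phi_k$ strictly decreases whenever the state changes. \hfill$\Box$

\begin{lemma}\label{start}
Step 0 can be carried out in polynomial time.
\end{lemma}

{\bf Proof}\ \ Suppose first that $\sum_iu_i-b\leqslant N^2\delta$. Put all blocks at their upper bounds, which are $K$-nodes, and let a block with a longest interval balance the load. This is feasible because $N^2\delta\leqslant R/N$. Every feasible point is within distance $2N^2\delta$ of this state, so its value is at most $F^*+\gamma/2$. The case $b-\sum_il_i\leqslant N^2\delta$ is symmetric.

Otherwise, let $x^*$ be a global minimizer. There $g_i^-\leqslant g_h^+$ for all $i\neq h$. So the intervals with ends $g_i^-,g_i^+$ meet each other, and they meet $[p_1,p_K]$. They therefore have a common point $\lambda\in[p_1,p_K]$. Let $p_k$ be the largest level not exceeding $\lambda$. Each $x_i^*$ is either a $k$-node or lies in a piece with a $k$-node as an end. Move all coordinates to these nodes. The imbalance is at most $N\delta$. The total room in the required direction is at least $N^2\delta$, so some block with room at least $N\delta$ can absorb it.

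This gives a $k$-state of value at most $F^*+2GN\delta$. Apply Lemma \ref{DP} at every level, with $Q=F$, $\rho=R$ and $\nu=\delta$. The best listed state has value at most $F^*+4GN\delta\leqslant F^*+\gamma/2$. \hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{main}}\ \ By Theorem \ref{finite} and Lemmas \ref{stabilize} and \ref{start}, only Steps 2--4 remain. To test whether a state is rising with block $j$, compare $g_j^-$ with $\min_{i\neq j}g_i^+$. In case of equality, minimize the second-order term over the blocks that attain this minimum. If their second derivatives $q_i$ are all positive, take $v_i$ proportional to $1/q_i$; otherwise use one block with least $q_i$. The test for falling is symmetric. A slide scans the pieces of one block and solves linear equations. An update scans all pieces. All these operations take polynomial time and produce rational numbers of polynomial length. \hfill$\Box$

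\begin{remark}
Every iterate is exactly feasible, but $F$ need not decrease monotonically. The small increases allowed in Step 1 pay for moving output to hills of lower rank, which is what rules out a return of the price.
\end{remark}

\section{Applications to smooth costs and economic power dispatch}

For differentiable costs, call a feasible $x$ an \emph{$\epsilon$-KKT point} if there is a $\lambda$ such that $f_i'(x_i)\leqslant\lambda+\epsilon$ whenever $x_i>l_i$, and $f_i'(x_i)\geqslant\lambda-\epsilon$ whenever $x_i<u_i$. In this section, evaluating a derivative and rounding its value counts as one operation.

\begin{theorem}\label{smooth}
Let each $f_i$ be differentiable, with $|f_i'|\leqslant G$ and $f_i'$ Lipschitz with constant $\Lambda$. Suppose that the intervals $[l_i,u_i]$ are given with a partition into $n$ subintervals in total, on each of which $f_i'$ is monotone. Then an $\epsilon$-KKT point with $F(x)\leqslant F^*+\gamma$ can be computed with a number of operations polynomial in $n$, $GR/\gamma$ and the encoding length of the rational numbers $l_i,u_i,b,G,\Lambda,\gamma,\epsilon$.
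\end{theorem}

{\bf Proof}\ \ Assume $\gamma\leqslant GR$, put $\sigma=\gamma/(16R)$, and assume $\epsilon\leqslant\sigma$. On a uniform grid of mesh at most $\epsilon/(8\Lambda)$, round $f_i'$ down to multiples of $\epsilon/8$, and let $\hat g_i$ be the piecewise linear interpolant. We evaluate it only on demand. It is within $\epsilon/4$ of $f_i'$, and the functions $\hat g_i$ are monotone on at most $2n$ known subintervals with grid points as ends.

Let $V$ consist of the values of the $\hat g_i$ at these ends and the multiples of $\sigma$ in $[-2G,2G]$. In each subinterval, mark its ends. For each value of $V$ in its range, also mark one point at which $\hat g_i$ takes that value; binary search finds it. Let $\tilde g_i$ interpolate $\hat g_i$ linearly at the marks, and let $\tilde F$ be the sum of primitives of the $\tilde g_i$. At consecutive marks, the values are equal or are consecutive in $V$. Hence $|\tilde g_i-f_i'|\leqslant2\sigma$, and $\tilde F-F$ varies by at most $\gamma/8$ on the box.

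Apply Theorem \ref{main} to $\tilde F$ with tolerance $\gamma/2$. The output $\tilde x$ has a KKT multiplier $\lambda$. If $\lambda$ is not strictly between two consecutive values of $V$, then $\hat g_i(\tilde x_i)=\tilde g_i(\tilde x_i)$ for all $i$, and we return $\tilde x$.

Otherwise, let $\lambda\in(v,v')$, with $v,v'$ consecutive in $V$. Fix the blocks that are at a bound; their conditions for $\hat g_i$ hold at every price in $[v,v']$. Every other block lies between two consecutive marks with values $v$ and $v'$. Put all these blocks at their $v$-marks, or all at their $v'$-marks. The point $\tilde x$ is a convex combination of the two resulting points, so their coordinate sums enclose $b$.

Bisect the price interval, inverting each $\hat g_i$ between its two marks. Always keep two points whose sums enclose $b$. Stop when their prices differ by at most $\epsilon/2$, and return their convex combination $x$ with sum $b$. By monotonicity of each $\hat g_i$ between its marks, $x$ is an $\epsilon$-KKT point.

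Between $\tilde x$ and $x$, all moving blocks have $\tilde g_i\in[v,v']$. Both points are feasible, so $|\tilde F(x)-\tilde F(\tilde x)|\leqslant\sigma R$. Altogether $F(x)\leqslant F^*+\gamma/2+\gamma/8+\gamma/16$. \hfill$\Box$

\medskip
For one period, the smooth valve-point dispatch model in \cite{JCTY} is problem (\ref{P}) with
\[
f_i(t)=a_it^3+b_it^2+c_it+d_i+e_i\sin^2\big(\phi_i(t-t_i)\big).
\]
Its ramp limits reduce to bounds. The function $f_i'''$ is a constant plus a sinusoid. So $f_i''$ is monotone on $O(1+|\phi_i|(u_i-l_i))$ explicit intervals, and bisection locates its sign changes to the grid accuracy needed above. Theorem \ref{smooth} therefore gives a dispatch that meets the load exactly, costs at most $F^*+\gamma$, and satisfies the equal marginal cost conditions to within $\epsilon$. Apart from the length of the data, the work is polynomial in the number of generators, the number of valve points, $GR/\gamma$ and $\log(1/\epsilon)$.

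\section{Conclusions and Perspectives}

For separable piecewise quadratic problems with one coupling constraint, exact local optimality can be added to global approximation at polynomial cost. The polynomial obtained here has high degree, and we have not tested the method numerically. Three questions remain.

(i) Can one find, in polynomial time, a local minimizer whose value is no larger than that of a given feasible point? Our method needs the allowance $\gamma$.

(ii) Does the result extend to blocks of higher dimension with one coupling constraint?

(iii) Which structured systems of several constraints, such as the ramp-coupled dispatch model in \cite{JCTY}, admit a similar guarantee? Our no-return argument uses the total order of scalar prices.

\end{document}
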